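# THE NUMBER OF ITERATIONS NEEDED TO FIT THE GAMMA FRAILTY MODEL AT A GIVEN FRAILTY VARIANCE

Claude

*Autonomous unpublished manuscript*

An iterative procedure for maximizing the penalized profile likelihood of the gamma frailty model was introduced by Fan and Li (2002), who warned that it could be slow or fail to converge. This paper counts its iterations when the failure times are untied and the frailty variance $1/\alpha$ is held fixed, as in their grid search. The update of the baseline hazard is shown to contract at its local rate from every starting value. A Hardy inequality bounds this rate away from one in terms of $\alpha$, the largest cluster size and the spread of the relative risks, whatever the sample size. For clusters of size $J$ without covariates, in which no censoring precedes a failure, the worst-case rate is exactly $1-\{\alpha/(\alpha+2J)\}^2$. For $n$ clusters of bounded size, with bounded covariates and coefficients and a nondegenerate design, the unpenalized and $L_1$-penalized procedures reach accuracy $\varepsilon$ in $O\{\log(n/\varepsilon)\}$ iterations. If moreover $\alpha$ is root-$n$ accurate and the assumptions of Fan and Li hold, the SCAD procedure finds the oracle estimator from any initial coefficients. Under the boundedness conditions, every uncensored data set needs order $\log n$ iterations to fit the baseline hazard. For uncensored clusters of size one, the fit becomes correct to a bounded factor abruptly, after about $(1+\alpha)\alpha^{-2}\log n$ iterations.

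*Key words and phrases.* Cutoff, EM algorithm, frailty model, Hardy's inequality, penalized likelihood, profile likelihood.

## 1. Introduction

Frailty models are a standard way to describe clustered survival times. Fitting them is harder than fitting Cox's model, because the baseline hazard cannot be eliminated explicitly. It contributes one unknown for each observed failure, and these unknowns are found by iteration. It is therefore natural to ask how the number of iterations grows with the amount of data.

Fan and Li (2002) extended nonconcave penalized likelihood to the gamma frailty model and proved that some local maximizer has the oracle property. To compute the estimator, they start from a fit that ignores the clustering. They then alternate between a substitution in the score equations for the baseline hazard and a penalized maximization over the regression coefficients. They suggest a grid search for the frailty parameter. They caution that convergence can be slow or can fail, and their theory does not say which local maximizer is reached.

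The substitution step is also the baseline update of the EM algorithm of Nielsen et al. (1992) and Klein (1992). Convergence theorems for related algorithms were proved by Hunter and Lange (2002), Huang, Xu and Tian (2019) and Oodally, Duchateau and Kuhn (2019), without iteration counts. The local rate of an EM algorithm is the largest fraction of missing information [Dempster, Laird and Rubin (1977)], but here that is an eigenvalue of a matrix whose order grows with the sample. The iteration counts of Cheng (2013), Fan, Xue and Zou (2014) and Balakrishnan, Wainwright and Yu (2017) concern other procedures and require a sufficiently accurate start. A fit that ignores the frailty is in general inconsistent.

The substitution can also be read as Sinkhorn scaling of a staircase matrix, with one column left unscaled. The contraction theorem of Franklin and Lorenz (1989) requires a positive matrix. The global rate of Qu et al. (2023) allows zeros, but deteriorates with the range of the scaling factors. For uncensored survival data this range grows as a power of the sample size.

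It will be shown that the rate has a bound free of the sample size, with no assumption that a fixed fraction of the subjects remains at risk. The reason is a counting identity: every cluster at risk carries $\alpha$ units of prior mass in addition to its failures. This surplus yields a Hardy inequality, whose constant is sharp in the balanced case without covariates. Under boundedness and design conditions, we deduce that the alternating procedure needs only logarithmically many iterations, and that it needs this many for every uncensored data set. We know of no earlier bounds of either kind. All the theorems concern individual data sets, and only Corollary 3.1 assumes that the model is true.

Section 2 describes the procedure. The upper and lower bounds are stated in Section 3. Section 4 contains examples and an accelerated update, and the proofs are collected in Section 5.

## 2. The frailty model and the profile likelihood algorithm

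There are $n\ge2$ clusters, each with at most $J$ subjects. Given a frailty $u_i$, subject $j$ of cluster $i$ has the baseline hazard multiplied by $u_iw_{ij}$, where $w_{ij}=\exp(x_{ij}^T\beta)$ and $\beta\in\mathbb R^d$. The frailties are gamma variables with mean 1 and variance $1/\alpha$.

Assume that $N\ge1$ failures are observed, at distinct times. Let $z_{ij}$ be the number of failure times not exceeding the observed time of subject $(i,j)$. This subject is at risk at the $l$th failure exactly when $l\le z_{ij}$. Let $A_i$ be the number of failures in cluster $i$, and put

$$a_i=A_i+\alpha,\qquad c_{il}=\sum_jw_{ij}I(l\le z_{ij}),\qquad R_l=\{i:c_{il}>0\}.$$

Write $n_l=|R_l|$ for the number of clusters at risk and $N_l=N-l+1$ for the number of failures remaining. Then $N_l\le Jn_l$.

Let $h_l$ be the jump of the cumulative baseline hazard at the $l$th failure, let $x_{(l)}$ be the covariate of the failing subject, and let $\Lambda_i=\sum_lc_{il}h_l$. Apart from terms involving only $\alpha$, the log-likelihood is

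$$L(\beta,h)=\sum_{l=1}^N\{\log h_l+x_{(l)}^T\beta\}-\sum_{i=1}^na_i\log(\alpha+\Lambda_i).\tag{2.1}$$

It is concave in $(\beta,\log h)$, as Hunter and Lange (2002) observed for the proportional odds model. The score equations for $h$, which are (3.12) of Fan and Li (2002), read $h=\Phi(\beta,h)$, where

$$\Phi_l(\beta,h)=\Big\{\sum_i\frac{a_ic_{il}}{\alpha+\Lambda_i}\Big\}^{-1}.\tag{2.2}$$

Denote the profile log-likelihood by $\ell(\beta)=\max_hL(\beta,h)$ and the penalized log-likelihood by

$$Q(\beta,h)=L(\beta,h)-n\sum_{j=1}^dp_\lambda(|\beta_j|).$$

The LASSO has $p_\lambda(t)=\lambda t$. For the SCAD, $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(3.7\lambda-t)_+/2.7\}$.

Let $\mathcal B=\{\beta:\|\beta\|\le B\}$. The algorithm starts from any $\beta^0\in\mathcal B$ and the Breslow jumps $h_l^0=1/\sum_ic_{il}(\beta^0)$. Its iterations are

$$h^{k+1}=\Phi(\beta^k,h^k),\qquad \beta^{k+1}\in\arg\max_{\beta\in\mathcal B}Q(\beta,h^{k+1}).\tag{2.3}$$

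Throughout, $\alpha$ is fixed during a run and the $d$-dimensional maximization is exact. We do not treat the variant that updates $\alpha$ inside the loop, nor the error from a local quadratic approximation of the penalty.

## 3. Rates of convergence

### 3.1. The baseline update

Fix $\beta$, and let $\hat h$ maximize $L(\beta,\cdot)$. With $\hat\Lambda_i=\sum_lc_{il}\hat h_l$, define

$$\hat u_i=\frac{a_i}{\alpha+\hat\Lambda_i},\qquad \pi_{il}=\hat u_ic_{il}\hat h_l,\qquad K_{lm}=\sum_i\frac{\pi_{il}\pi_{im}}{a_i}.$$

The score equations give $\sum_i\pi_{il}=1$, and clearly $\sum_l\pi_{il}<a_i$. Thus $K$ is positive semidefinite, with nonnegative entries and row sums below one. It is the Jacobian of $\log\Phi$ with respect to $\log h$ at $\hat h$. Its largest eigenvalue $r<1$ is the local rate of convergence.

The first theorem shows that this rate holds globally. Measure the relative error by

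$$\Delta_l(h)=\max(h_l/\hat h_l,\ \hat h_l/h_l)-1.$$

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**THEOREM 3.1.** *The maximizer $\hat h$ exists and is unique. For every positive $h$,*

$$\Delta\{\Phi(\beta,h)\}\le K\Delta(h).$$

*Hence the iterates $h^{k+1}=\Phi(\beta,h^k)$ satisfy $\|\Delta(h^k)\|\le r^k\|\Delta(h^0)\|$ from any positive start. If $h^0$ lies strictly below $\hat h$, or strictly above it, then $\inf_kr^{-k}\|\Delta(h^k)\|>0$.*

Row sums give a poor bound on $r$. For uncensored clusters of size one without covariates, the last row sum is within $O(n^{-1/\alpha})$ of one. The eigenvalue behaves much better. Let

$$\omega=\frac{\max_i\sum_jw_{ij}}{\min_{i,j}w_{ij}}.$$

**THEOREM 3.2.** (i) *For every data set and every $\beta$,*

$$r\le1-\Big(\frac{\alpha}{\alpha+2J\omega}\Big)^2.$$

(ii) *Suppose that $\beta=0$, all clusters have size $J$, and no subject is censored before a failure in its own cluster. Then*

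$$r\le1-\Big(\frac{\alpha}{\alpha+2J}\Big)^2.\tag{3.1}$$

*For each $\alpha$ and $J$, the right-hand side of (3.1) is the supremum of $r$ over such data sets.*

The censoring condition in (ii) holds when the members of a cluster share a censoring time, and it is vacuous when $J=1$. The factor $\omega$ in (i) cannot be omitted; see Example 2.

### 3.2. The alternating algorithm

The following conditions will be used.

**CONDITIONS.**

A. Every cluster has at most $J$ subjects, and $\|x_{ij}\|\le B$ for all $i,j$.

B. With $\bar x_l$ the average covariate of the subjects at risk at the $l$th failure, the matrix

$$n^{-2}\sum_{l=1}^N\ \sum_{(i,j):\,z_{ij}\ge l}(x_{ij}-\bar x_l)(x_{ij}-\bar x_l)^T$$

has smallest eigenvalue at least $\mu>0$.

Condition B is a sample version of the usual nonsingularity of the information in Cox's model. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $J$, $B$, $\mu$ and a compact subinterval of $(0,\infty)$ containing $\alpha$.

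**THEOREM 3.3.** *Assume Conditions A and B, and consider either of the following cases.*

(i) *There is no penalty, or the penalty is the LASSO, and $\beta^*$ maximizes the penalized profile likelihood over $\mathcal B$.*

(ii) *The penalty is the SCAD with $0<\lambda\le c_0$, and $\beta^*\in\mathcal B$ is a vector with support $S$ such that*

$$\partial_j\ell(\beta^*)=0,\quad|\beta_j^*|\ge b_0\quad(j\in S),\qquad|\partial_j\ell(\beta^*)|\le c_0n\lambda\quad(j\notin S).$$

*Here $b_0>0$ is given, $c_0>0$ is a sufficiently small constant, and the constants may also depend on $b_0$.*

*Let $h^*=\hat h(\beta^*)$. For every $\beta^0\in\mathcal B$ and $\varepsilon\in(0,1)$, the iterates (2.3) satisfy*

$$\|\beta^k-\beta^*\|+\max_l|\log(h_l^k/h_l^*)|\le\varepsilon\qquad\text{for all }k\ge C\log(n/\varepsilon).$$

*In case (ii), these iterates have support exactly $S$ if $\varepsilon\le c_0\lambda$.*

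Now suppose that the data follow the frailty model with fixed parameters $(\alpha_0,\beta_0)$, where $\|\beta_0\|<B$. Fan and Li assume the local quadratic expansion of the profile likelihood due to Murphy and van der Vaart (2000). We need only the following consequence of it, in which the dependence of $\ell$ on $\alpha$ is displayed:

$$\ell_{\alpha_n}(\beta_n)-\ell_{\alpha_n}(\beta_0)=O_P(1)\quad\text{whenever }(\alpha_n,\beta_n)=(\alpha_0,\beta_0)+O_P(n^{-1/2}).\tag{3.2}$$

**COROLLARY 3.1** (Computation of the oracle estimator). *Assume (3.2), and that Conditions A and B hold with probability tending to one. Run (2.3) with the SCAD at $\alpha_n=\alpha_0+O_P(n^{-1/2})$, where $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. With probability tending to one, the following holds for every $\beta^0\in\mathcal B$ and all $k\ge C\log n$, where $C$ may also depend on $\beta_0$. The iterate $\beta^k$ has the support of $\beta_0$, and it lies within $1/n$ of the maximizer of $\ell_{\alpha_n}$ over the true submodel.*

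Thus the inconsistency of the initial coefficients does no harm.

### 3.3. Lower bounds and cutoff

The term $\log n$ in Theorem 3.3 cannot be removed, even for fixed $\varepsilon$. In this subsection $h^k$ is generated from the Breslow start by the first equation of (2.3), and $\beta^0,\beta^1,\ldots$ may be any sequence in $\mathcal B$. We compare $h^k$ with $\hat h=\hat h(\beta)$ for an arbitrary $\beta\in\mathcal B$. Put $H^k=\sum_lh_l^k$ and $\hat H=\sum_l\hat h_l$.

**THEOREM 3.4.** *For every uncensored data set satisfying Condition A,*

$$\frac{\alpha+H^k}{\alpha+\hat H}\le Cn^{-c}\qquad\text{for all }k\le c\log n.$$

For clusters of size one, the leading constant can be found.

**THEOREM 3.5** (Cutoff). *Suppose that $J=1$, there is no censoring, and the linear predictors at $\beta$ and at every $\beta^k$ lie in $[-M,M]$. Put*

$$k_n=\frac{1+\alpha}{\alpha^2}\log n.$$

*For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\alpha$ and $\varepsilon$, such that:*

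(i) *if $k\le(1-\varepsilon)k_n$, then $(\alpha+H^k)/(\alpha+\hat H)\le Ce^{2M}n^{-c}$;*

(ii) *if $k\ge(1+\varepsilon)k_n$, then $\max_l|\log(h_l^k/\hat h_l)|\le2M+Cn^{-c}$.*

Without covariates, the fit thus passes from an error of polynomial size to a vanishing relative error within $o(\log n)$ iterations. This is a nonlinear analogue of the cutoff phenomenon for Markov chains [Diaconis (1996)]. Both lower bounds concern the baseline hazard. They do not exclude that $\beta^k$ becomes accurate earlier.

## 4. Examples and an application

**EXAMPLE 1.** The simulations of Fan and Li use $\alpha=4$ and $J=2$. For these values, the worst-case rate in the setting of Theorem 3.2(ii) is $3/4$. The choice $\alpha=J=1$ gives the proportional odds model. There the worst-case rate without covariates is $8/9$, and the cutoff for uncensored data occurs at $2\log n$ iterations.

**EXAMPLE 2.** Let $\alpha=1$, and take two clusters of size one that fail in order, with relative risks $w_1<w_2$. Put $\rho_i=\hat\Lambda_i/(1+\hat\Lambda_i)$. Adding the score equations gives $\rho_1+\rho_2=1$, so $\hat\Lambda_1\hat\Lambda_2=1$. Since $\hat\Lambda_2\ge\hat\Lambda_1w_2/w_1$, we have $\rho_1\le(w_1/w_2)^{1/2}$. The Rayleigh quotient of the constant vector yields

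$$r\ge\rho_1^2+\rho_2^2\ge1-2(w_1/w_2)^{1/2}.$$

Coefficients that strongly contradict the observed order can therefore make the update arbitrarily slow.

**EXAMPLE 3.** An explicit bound on $r$ determines a relaxation parameter in advance. The device is due to Young (1954); see Lehmann et al. (2022) for matrix scaling. Let $\theta=\alpha/(J\omega)$, or $\theta=\alpha/J$ in the setting of Theorem 3.2(ii). Put $\tau=(2+\theta)/(1+\theta)$, and for fixed $\beta$ alternate

$$u_i\leftarrow u_i^{1-\tau}\Big(\frac{a_i}{\alpha+\Lambda_i}\Big)^\tau,\qquad h_l\leftarrow h_l^{1-\tau}\Big(\sum_ic_{il}u_i\Big)^{-\tau}.$$

Each eigenvalue $\zeta$ of the Jacobian at $(\hat u,\hat h)$ either equals $1-\tau$ or solves $(\zeta+\tau-1)^2=\tau^2\kappa\zeta$ for an eigenvalue $\kappa$ of $K$. Theorem 3.2 says that $0\le\tau^2\kappa\le4(\tau-1)$. Hence $|\zeta|=\tau-1=1/(1+\theta)$. In the setting of (3.1), the local rate becomes $J/(J+\alpha)$, which is $1/3$ when $\alpha=4$ and $J=2$. We make no global claim for this variant.

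## 5. Proofs

**PROOF OF THEOREM 3.1.** Let the $l$th failure belong to cluster $i(l)$ and have relative risk $w_{(l)}$. Then

$$e^L=\prod_l\frac{w_{(l)}h_l}{\alpha+\Lambda_{i(l)}}\ \prod_i(\alpha+\Lambda_i)^{-\alpha}.$$

Since $w_{(l)}h_l\le\Lambda_{i(l)}$, all factors are bounded, and the product tends to zero if some $h_l$ tends to zero or infinity. So a maximizer $\hat h$ exists, and it is a fixed point of $\Phi$.

We bound $\Phi$ by its tangent in two coordinate systems, in the spirit of the theory of monotone concave operators [Krasnosel'skii (1964)]. Put $g_l=h_l/\hat h_l$ and $g_l^+=\Phi_l(\beta,h)/\hat h_l$. Then

$$g_l^+=\Big(\sum_i\frac{\pi_{il}}{m_i}\Big)^{-1},\qquad m_i=1+\sum_l\frac{\pi_{il}}{a_i}(g_l-1).$$

Each $m_i$ is a convex combination of 1 and the $g_l$. Applying the convexity of $1/x$ to the outer average and to the inner average gives, respectively,

$$g^+-1\le K(g-1),\qquad 1/g^+-1\le K(1/g-1).\tag{5.1}$$

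These imply $\Delta\{\Phi(\beta,h)\}\le K\Delta(h)$. The norm bound and uniqueness follow from $r<1$.

By (5.1), $\Delta(h^k)\ge1-g^k\ge K^k(1-g^0)$. If $g^0<1$, the inner product with a nonnegative leading eigenvector of $K$ gives the lower bound. If $g^0>1$, use $1/g$ in place of $g$. □

For the remaining proofs, put $W=\max_i\sum_jw_{ij}$ and

$$s_0=\alpha/W,\qquad s_l=s_0+\hat h_1+\cdots+\hat h_l,\qquad \hat\Lambda_{il}=\sum_{m<l}c_{im}\hat h_m.$$

**LEMMA 5.1.** *For every $l$,*

$$\sum_{i\in R_l}\hat u_i(\alpha+\hat\Lambda_{il})=\sum_{i\in R_l}a_i-N_l,\tag{5.2}$$

$$\frac{\alpha n_l}{\omega}\le\frac{s_{l-1}}{\hat h_l}\le\omega(\alpha+J)n_l.\tag{5.3}$$

**PROOF.** Sum $\sum_i\pi_{im}=1$ over $m\ge l$. Only clusters in $R_l$ contribute, and cluster $i$ contributes $a_i-\hat u_i(\alpha+\hat\Lambda_{il})$. This proves (5.2). All $N_l$ remaining failures occur in clusters of $R_l$, so the right-hand side of (5.2) lies between $\alpha n_l$ and $(\alpha+J)n_l$.

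For $i\in R_l$, both $c_{il}$ and $(\alpha+\hat\Lambda_{il})/s_{l-1}$ lie in $[W/\omega,W]$. Since $1/\hat h_l=\sum_i\hat u_ic_{il}$, (5.3) follows. □

**PROOF OF THEOREM 3.2.** For $f\in\mathbb R^N$, put $F_0=0$ and

$$F_l=s_l^{-1}\sum_{m\le l}\hat h_mf_m,\qquad D_l=f_l-F_{l-1},\qquad q_l=\frac{s_{l-1}}{s_l},\qquad \mathcal E=\sum_lq_lD_l^2.$$

Direct expansion shows that

$$\hat h_l(f_l^2-q_lD_l^2)=s_lF_l^2-s_{l-1}F_{l-1}^2.\tag{5.4}$$

Multiply by $1/\hat h_l=\sum_{i,j}\hat u_iw_{ij}I(l\le z_{ij})$ and sum over $l$. The sums telescope, and

$$\|f\|^2-\mathcal E=\sum_{i,j}\hat u_iw_{ij}s_{z_{ij}}F_{z_{ij}}^2.\tag{5.5}$$

Also $\sum_l\pi_{il}f_l=\sum_j\hat u_iw_{ij}s_{z_{ij}}F_{z_{ij}}$, and $\sum_j\hat u_iw_{ij}s_{z_{ij}}\le a_i$. The Cauchy–Schwarz inequality and (5.5) give

$$f^TKf\le\|f\|^2-\mathcal E.$$

It therefore suffices to prove the Hardy inequality

$$\|f\|\le(1+2/\theta)\,\mathcal E^{1/2},\tag{5.6}$$

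with $\theta=\alpha/(J\omega)$ in case (i) and $\theta=\alpha/J$ in case (ii). The argument adapts the classical telescoping proof in Hardy, Littlewood and Pólya (1952, Theorem 326).

We have $F_l=\sum_{m\le l}(1-q_m)D_m$ and $f_l=F_{l-1}+D_l$. Replacing $D$ by $|D|$ leaves $\mathcal E$ unchanged and does not decrease $\|f\|$. So assume $D\ge0$, which makes $F$ nonnegative and nondecreasing. We claim that

$$\|f\|^2-\mathcal E\ge(1+\theta)\|F\|^2.\tag{5.7}$$

In case (i), (5.3) gives $s_{l-1}/\hat h_l\ge\theta N_l$. By (5.4),

$$f_l^2-q_lD_l^2\ge F_l^2+\theta N_l(F_l^2-F_{l-1}^2).$$

Summation gives (5.7), because $\sum_lN_l(F_l^2-F_{l-1}^2)=\|F\|^2$.

In case (ii), $a_i=\hat u_i\sum_js_{z_{ij}}$. Both $s$ and $F^2$ are nondecreasing, so Chebyshev's sum inequality bounds the contribution of cluster $i$ to (5.5) from below by $a_iJ^{-1}\sum_jF_{z_{ij}}^2$. If $A_i>0$, the average of $F_{z_{ij}}^2$ over the cluster is at least its average over the failures of the cluster, since these come first. As $a_i/A_i\ge1+\theta$, (5.7) follows again.

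Now $f_l-F_l=q_lD_l$, so $\|F\|\ge\|f\|-\mathcal E^{1/2}$. If this difference is positive, (5.7) gives

$$\|f\|+\mathcal E^{1/2}\ge(1+\theta)(\|f\|-\mathcal E^{1/2}),$$

which is (5.6). Otherwise (5.6) is immediate.

For sharpness, take uncensored data in which the $J$ members of each cluster fail consecutively, and let $n\to\infty$. At the first failure of a cluster, (5.2) gives $s_{l-1}/\hat h_l=\theta N_l$ exactly. The jumps $\hat h_l$ are nondecreasing by (2.2), and $s_l/s_{l-1}=1+O(1/N_l)$ by (5.3). Hence $s_{l-1}/\hat h_l=\theta N_l+O(1)$ for all $l$, and

$$s_m/s_l=(N_l/N_m)^{1/\theta}\{1+O(1/N_l)\}\qquad(m\le l).$$

Take $f_l=N_l^{-1/2}$. Uniformly for $\log N\le N_l\le N/\log N$,

$$F_l\sim\int_{N_l}^N\frac1{\theta t}\Big(\frac{N_l}t\Big)^{1/\theta}t^{-1/2}\,dt\sim\frac2{2+\theta}N_l^{-1/2}.$$

The ratio $\sum_l\pi_{il}f_l/a_i$ is a weighted average of $F$ over the failures of cluster $i$, and $a_i=J(1+\theta)$. Therefore

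$$f^TKf\ge\{1+o(1)\}\frac{4(1+\theta)}{(2+\theta)^2}\log N.$$

Since $\|f\|^2\sim\log N$, the bound (3.1) is approached. □

We next bound the curvature in both arguments of $L$. Under Condition A, (5.3) implies, uniformly over $\mathcal B$,

$$c\le n_l\hat h_l\le Cs_{l-1},\qquad s_l\le C\exp\Big(C\sum_{m\le l}n_m^{-1}\Big).\tag{5.8}$$

For $f\in\mathbb R^N$ and $e\in\mathbb R^d$, define a random variable $V_i$ as follows. It equals 0 with probability $\alpha/(\alpha+\hat\Lambda_i)$. For each $j$ and $l\le z_{ij}$, it equals $f_l+x_{ij}^Te$ with probability $w_{ij}\hat h_l/(\alpha+\hat\Lambda_i)$. In the coordinates $(\beta,\log h)$, the negative second derivative of $L$ at $(\beta,\hat h)$ in the direction $(e,f)$ is

$$\mathcal I(e,f)=\sum_ia_i\operatorname{Var}V_i.$$

**LEMMA 5.2.** *Under Conditions A and B, $\mathcal I(e,f)\ge c(n\|e\|^2+\|f\|^2)$ for every $\beta\in\mathcal B$. In particular, the eigenvalues of $-\nabla^2\ell$ are at least $cn$ on $\mathcal B$.*

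**PROOF.** The atom at zero and the Cauchy–Schwarz inequality give

$$\operatorname{Var}V_i\ge\frac{\alpha}{\alpha+\hat\Lambda_i}EV_i^2.$$

Put $\xi=\mu/(8J^2B^2)$. Call a cluster late if it is at risk at some $l$ with $n_l<\xi n$. There are fewer than $\xi n$ late clusters. For the others, $\hat\Lambda_i\le C$ by (5.8). Since also $\hat h_l\ge c/n$,

$$\mathcal I(e,f)\ge\frac cn\sum_l\ \min_t\sum_{(i,j):\,z_{ij}\ge l,\ i\text{ not late}}(t+x_{ij}^Te)^2.$$

Each minimum is attained with $|t|\le B\|e\|$. Restoring the late subjects increases it by at most $4\xi nJB^2\|e\|^2$. Condition B and $N\le Jn$ now give $\mathcal I(e,f)\ge cn\|e\|^2$.

By Theorem 3.2, $\mathcal I(0,f)=\|f\|^2-f^TKf\ge c\|f\|^2$. Moreover,

$$\mathcal I(0,f)\le2\mathcal I(e,f)+2\mathcal I(e,0),\qquad \mathcal I(e,0)\le NB^2\|e\|^2.$$

Hence $\|f\|^2\le C\mathcal I(e,f)$. Finally, the implicit function theorem gives $-e^T\nabla^2\ell(\beta)e=\min_f\mathcal I(e,f)$. □

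**PROOF OF THEOREM 3.3.** Evaluate $K$, $\Delta$ and the laws of the $V_i$ at $(\beta^*,h^*)$. At iteration $k$, write

$$e=\beta^k-\beta^*,\qquad f_l=\log(h_l^k/h_l^*),\qquad T_l=h_l^k/h_l^{k+1},$$

$$G_k=Q(\beta^*,h^*)-Q(\beta^k,h^k),\qquad U_k=\sum_l\Delta_l(h^k)^4,\qquad P_k=\sum_l(T_l-1-\log T_l).$$

The derivative of $L$ with respect to $\log h_l$ at $(\beta^k,h^k)$ is $1-T_l$. Bounding each $\log(\alpha+\Lambda_i)$ by its tangent in $\Lambda_i$ shows that the update of $h$ increases $L$ by at least $P_k$. Thus

$$G_{k+1}\le G_k-P_k.\tag{5.9}$$

*Step 1: bounds on the error.* Define

$$\mathcal D=L(\beta^*,h^*)+e^T\nabla\ell(\beta^*)-L(\beta^k,h^k)=\sum_ia_i\{\log E\exp(V_i)-EV_i\}.$$

We claim that

$$n\|e\|^2\le C\mathcal D,\qquad\|f\|^2\le C(1+\|f\|_\infty)\mathcal D,\qquad\|f\|^2\le C(\mathcal D+U_k).\tag{5.10}$$

The first inequality follows from $L(\beta^k,h^k)\le\ell(\beta^k)$ and Lemma 5.2.

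For the second, we use an argument of Bach (2010). If $V$ has range $R$, the second derivative of $t\mapsto\log E\exp(tV)$ is at least $\exp(-tR)\operatorname{Var}V$ for $t\ge0$. Hence $\log E\exp(V)-EV\ge c\operatorname{Var}V/(1+R)$, and Lemma 5.2 applies.

For the third, put $\psi(v)=\exp(v)-1-v$, so that

$$\log E\exp(V)-EV=\min_tE\psi(V-t).$$

Let a bar denote truncation at $\pm(1+2B^2)$. Since $\psi(v-t)\ge c(\bar v-\bar t)^2$, we have $\mathcal D\ge c\sum_ia_i\operatorname{Var}\bar V_i$. On an atom with index $l$, $|V_i-\bar V_i|\le(|f_l|-1)_+\le f_l^2$. Using $\sum_i\pi_{il}=1$, we obtain

$$\sum_ia_iE(V_i-\bar V_i)^2\le\sum_lf_l^4\le U_k.$$

Thus $\mathcal I(e,f)\le C(\mathcal D+U_k)$, which completes the proof of (5.10).

*Step 2: the penalty.* We show that, for $k\ge1$,

$$\mathcal D\le2G_k,\qquad G_k\le C\langle T-1,f\rangle.\tag{5.11}$$

Let $\dot L$ be the gradient of $L$ in $\beta$ at $(\beta^k,h^k)$. Concavity gives

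$$L(\beta^*,h^*)-L(\beta^k,h^k)\le\langle T-1,f\rangle-e^T\dot L.\tag{5.12}$$

In case (i), let $\Pi$ denote the penalty term of $Q$. By convexity of $\Pi$ and the optimality of $\beta^*$ and $\beta^k$,

$$e^T\nabla\ell(\beta^*)\le\Pi(\beta^k)-\Pi(\beta^*)\le e^T\dot L.$$

Hence $\mathcal D\le G_k\le\langle T-1,f\rangle$.

In case (ii), let $\eta>0$ be a small constant, to be fixed in Step 4. We choose $c_0$ after $\eta$, and the constant in (5.11) will depend on neither. Taking the trace in Condition B shows that $d\le C$. Thus $\Pi$ is $Cn\lambda$-Lipschitz, and the optimality of $\beta^k$ gives $e^T\dot L\ge-Cn\lambda$. It follows that

$$|G_k-\mathcal D|\le Cn\lambda,\qquad G_k\le\langle T-1,f\rangle+Cn\lambda.$$

For small $c_0$, these imply (5.11) whenever $G_k>\eta n$.

If $G_k\le\eta n$, then $\mathcal D\le2\eta n$, so $\|e\|\le b_0/2$ for small $\eta$. The coordinates in $S$ then lie where the SCAD is constant. Let $Z=n\lambda\sum|\beta_j^k|$, where the sum is over $j\notin S$ with $|\beta_j^k|\le\lambda$. The corresponding expression for the other $j\notin S$ is at most $n\|e\|^2\le C\mathcal D$. Therefore

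$$Z\le\Pi(\beta^k)-\Pi(\beta^*)\le Z+C\mathcal D,\qquad|e^T\nabla\ell(\beta^*)|\le c_0(Z+C\mathcal D).$$

For small $c_0$, this gives $(\mathcal D+Z)/2\le G_k\le C(\mathcal D+Z)$. Optimality of $\beta^k$ along the segment toward $\beta^*$ gives

$$e^T\dot L\ge n\sum_{j\notin S}p_\lambda'(|\beta_j^k|)|\beta_j^k|\ge Z.$$

By (5.12), $\langle T-1,f\rangle\ge(\mathcal D+Z)/2$. This proves (5.11).

*Step 3: reaching $G_k\le\eta n$.* Put $\delta_k=2B\|\beta^k-\beta^*\|$. Replacing $\beta^*$ by $\beta^k$ changes each $\log\Phi_l$ by at most $\delta_k$. By Theorem 3.1,

$$1+\Delta(h^{k+1})\le\exp(\delta_k)\{1+K\Delta(h^k)\}.\tag{5.13}$$

The Breslow jumps are of order $1/n_l$, so (5.8) gives

$$|\log(h_l^0/h_l^*)|\le C\Big(1+\sum_{m\le l}n_m^{-1}\Big)\le C\log n.\tag{5.14}$$

Hence $\|f\|_\infty\le C(\log n+k)$ at iteration $k$.

Since $\sum_i\sum_{m:\,i\in R_m}n_m^{-1}=N$, the first bound in (5.14) and the formula for $\mathcal D$ give $L(\beta^*,h^*)-L(\beta^*,h^0)\le Cn$. Changing $\beta$ within $\mathcal B$ changes $L$ by at most $Cn$, and $L(\beta^0,h^1)\ge L(\beta^0,h^0)$. Consequently,

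$$G_1\le L(\beta^*,h^*)-L(\beta^*,h^1)\le Cn.$$

The function $t-1-\log t$ is at least $c(t-1)^2$ for $t\le2$, and at least $c(t-1)$ for $t>2$. Thus

$$\langle T-1,f\rangle\le CP_k^{1/2}\|f\|+\sum_{l:\,T_l>2}(T_l-1)|f_l|,\tag{5.15}$$

and the last sum is at most $CP_k\|f\|_\infty$. By (5.10) and (5.11), $G_k\le C(1+\|f\|_\infty)P_k$. Then (5.9) gives

$$G_{k+1}\le\Big(1-\frac c{\log n+k}\Big)G_k.$$

It follows that $G_{k_0}\le\eta n$ for some $k_0\le C_\eta\log n$. At that iteration $U_{k_0}\le n^{C_\eta}$.

*Step 4: geometric decay.* Let $k\ge k_0$. Then $\delta_k^2\le CG_k/n\le C\eta$. For $v\ge0$ we have $(Kv)^2\le K(v^2)$ coordinatewise, so $\|Kv\|_4\le r^{1/2}\|v\|_4$. By Theorem 3.2, $r\le1-c$. For small $\eta$, (5.13) therefore yields

$$U_{k+1}\le(1-c_1)U_k+Cn\delta_k^4\le(1-c_1)U_k+C\eta G_k.\tag{5.16}$$

Let $m_l=\max\{\Delta_l(h^k),\Delta_l(h^{k+1})\}$. Then $T_l\le(1+m_l)^2$ and $|f_l|\le m_l$. If $T_l>2$, then $m_l>\sqrt2-1$, and so $(T_l-1)|f_l|\le Cm_l^4$. By (5.10), (5.11) and (5.15),

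$$G_k\le CP_k^{1/2}(G_k+U_k)^{1/2}+C(U_k+U_{k+1}).$$

For small $\eta$, (5.16) now implies $G_k\le C(P_k+U_k)$. Hence

$$G_{k+1}\le(1-c_2)G_k+U_k.\tag{5.17}$$

The constants in (5.16) and (5.17) do not depend on $\eta$. Choose $\eta$ so that also $2C\eta/c_1\le c_2/2$. Then $G_k+2U_k/c_1$ contracts by the factor $1-\min(c_1,c_2)/2$ at every iteration. Its value at $k_0$ is at most $n^C$. Since $\|f\|_\infty^4\le U_k$ and $n\|e\|^2\le CG_k$, the stated accuracy follows.

Finally, suppose that $\varepsilon\le c_0\lambda$ in case (ii). The coordinates in $S$ are nonzero. For $j\notin S$, we have $|\beta_j^k|\le\lambda$. The summands of $\dot L$ are Lipschitz in $\beta$ and in the supremum norm of $\log h$, so $|\dot L_j|\le c_0n\lambda+Cn\varepsilon<n\lambda$. If $\beta_j^k\ne0$, moving it toward zero would increase $Q$. Thus $\beta_j^k=0$. □

**PROOF OF COROLLARY 3.1.** Let $\beta_n$ be root-$n$ consistent. Apply (3.2) at $\beta_n$ and at its shifts by $\pm n^{-1/2}$ in each coordinate. Concavity gives $\nabla\ell_{\alpha_n}(\beta_n)=O_P(\sqrt n)$.

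Taking $\beta_n=\beta_0$ and using Lemma 5.2 shows that the maximizer $\beta^*$ over the true submodel is root-$n$ consistent. In particular, it is interior to $\mathcal B$ with probability tending to one. Taking $\beta_n=\beta^*$ then gives $\nabla\ell_{\alpha_n}(\beta^*)=o_P(n\lambda_n)$. Theorem 3.3(ii) applies with $\varepsilon=1/n$. □

**PROOF OF THEOREM 3.4.** Without censoring, $n\le N\le Jn$ and $N_l/J\le n_l\le N_l$. By (5.3), there is a constant $\gamma>0$ such that $\alpha+\hat H\ge cN^{2\gamma}$.

Write $H_l^k=\sum_{m\le l}h_m^k$, and suppose that

$$\alpha+H_l^k\le C_k(N/N_l)^\gamma\qquad\text{for all }l.\tag{5.18}$$

This holds at the Breslow start with $C_0\le C$. The final failures of the $n_l$ clusters in $R_l$ have distinct indices. Therefore (2.2) gives

$$\frac1{h_l^{k+1}}\ge\frac c{C_k}\sum_{m=1}^{n_l}\Big(\frac mN\Big)^\gamma\ge\frac{cN_l^{1+\gamma}}{C_kN^\gamma}.$$

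Summation proves (5.18) at iteration $k+1$, with $C_{k+1}\le CC_k$. Hence $(\alpha+H^k)/(\alpha+\hat H)\le C^{k+2}N^{-\gamma}$, and the theorem follows. □

**PROOF OF THEOREM 3.5.** Number the subjects in order of failure. Then $N=n$ and

$$\Phi_l(\beta,h)^{-1}=(1+\alpha)\sum_{i\ge l}\big(\alpha/w_i+h_1+\cdots+h_i\big)^{-1}.$$

The map $\Phi$ is increasing in the $\alpha/w_i$ and in $h$, and it is jointly homogeneous of degree one in these arguments. By induction, each $h_l^k$ is within a factor $e^M$ of its counterpart for $w_i\equiv1$. By Theorem 3.1, the same holds for $\hat h_l$. We may thus assume that $w_i\equiv1$.

In this case $s_0=\alpha$, and (5.2) gives $\hat h_l=s_{l-1}/(\alpha N_l)$. In particular, $\alpha+\hat H\asymp n^{1/\alpha}$. For a general $h$, write $S_0=\alpha$ and $S_l=\alpha+h_1+\cdots+h_l$, and let a superscript $+$ denote the result of one update.

(i) Fix $\gamma\in(\alpha,\alpha/(1-\varepsilon))$. Put $\sigma_0=1$ and

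$$\sigma_l=\prod_{m\le l}\Big(1+\frac1{\gamma N_m}\Big)\asymp(n/N_l)^{1/\gamma}.$$

Backward induction on $l$ shows that

$$\sum_{i\ge l}\sigma_i^{-1}=\frac{\gamma N_l}{(1+\gamma)\sigma_{l-1}}=\frac1{(1+\gamma)(\sigma_l-\sigma_{l-1})}.$$

So $S\le C'\sigma$ with $C'\ge\alpha$ implies $S^+\le C'\sigma(1+\gamma)/(1+\alpha)$. The Breslow start satisfies $S\le C\sigma$. Hence

$$\frac{\alpha+H^k}{\alpha+\hat H}\le C\Big(\frac{1+\gamma}{1+\alpha}\Big)^kn^{1/\gamma-1/\alpha}.$$

For $k\le(1-\varepsilon)k_n$, the resulting exponent of $n$ is at most $(\gamma-\alpha)\{(1-\varepsilon)/\alpha^2-1/(\alpha\gamma)\}$, which is negative.

(ii) Put $T_l=h_l/h_l^+$ and $b_l=S_{l-1}\sum_{i\ge l}S_i^{-1}$. Interchanging summations gives

$$b_l=N_l-\frac1{1+\alpha}\sum_{m\ge l}T_m.$$

The definition of the update gives

$$h_1^+=\frac{\alpha}{(1+\alpha)b_1},\qquad\frac{h_l^+}{h_{l-1}^+}=1+\frac1{b_l}\quad(l\ge2).$$

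Each $b_l$ is concave in $\log T$, while $-\log b$ and $\log(1+1/b)$ are convex and decreasing. Thus every coordinate of $\log h^+$ is a convex function of $\log T$, on the convex set where all $b_l>0$.

The Jacobian $\Gamma$ of this function at $\log T=0$ has nonnegative entries. With $\bar y_l=N_l^{-1}\sum_{m\ge l}y_m$ and $v=\alpha^2/(1+\alpha)$, it is given by

$$(\Gamma y)_l=\frac{\bar y_1}\alpha+\frac1v\sum_{m=2}^l\frac{\bar y_m}{N_m+1+1/\alpha}.\tag{5.19}$$

Let $f^k=\log(h^k/\hat h)$, so that $\log T=f^k-f^{k+1}$. The chain rule at the fixed point gives $K=\Gamma(I-K)$. Hence $I+\Gamma=(I-K)^{-1}$ and $\Gamma=K(I+\Gamma)$. By convexity, $f^{k+1}\ge\Gamma(f^k-f^{k+1})$, that is,

$$(I+\Gamma)f^{k+1}\ge K(I+\Gamma)f^k.$$

Since $h_l^0=1/N_l\le\hat h_l$, monotonicity gives $f^k\le0$. Consequently,

$$0\le-f^k\le-(I+\Gamma)f^k\le K^k(I+\Gamma)(-f^0).\tag{5.20}$$

Fix $t\in(0,1)$ and take $y_l=N_l^{-t}$. Then $\bar y_l\le y_l/(1-t)$. We also have $v<\alpha$ and

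$$\frac{m^{-t}}{m+1}\le\frac{m^{-t}-(m+1)^{-t}}t\qquad(m\ge1).$$

Telescoping in (5.19) therefore gives $\Gamma y\le y/\kappa$, where $\kappa=vt(1-t)$. The vector $\chi=(I+\Gamma)y$ satisfies

$$\chi\le(1+1/\kappa)y,\qquad K\chi=\chi-y\le\chi/(1+\kappa).$$

Finally, $-f_l^0\le\alpha^{-1}\log(n/N_l)\le n^ty_l/(\alpha t)$. Substitution in (5.20) gives

$$0\le\log\frac{\hat h_l}{h_l^k}\le\frac{1+1/\kappa}{\alpha t}\Big(\frac n{N_l}\Big)^t\{1+vt(1-t)\}^{-k}.$$

For $k\ge(1+\varepsilon)k_n=(1+\varepsilon)v^{-1}\log n$, the exponent of $n$ is at most

$$t-(1+\varepsilon)v^{-1}\log\{1+vt(1-t)\}.$$

This is negative for sufficiently small $t$. □
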